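# Online Assortment Optimization with Networks of Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online assortment optimization under adversarial arrivals when a product needs several reusable machines. Every machine has at least $c$ units and an arbitrary usage time distribution that depends only on the machine. Products are substitutes, and orders cannot wait. For equally priced products with at most $k$ operations, we show that the optimal competitive ratio is $\Theta(1/\Gamma)$, where $\Gamma=\min_{1\le p\le c}p\,k^{1/p}$. This is $\Theta(1/\log k)$ once $c\ge\ln k$, and it has the same order as for non-reusable resources. With unequal prices, $k$ is multiplied by the price range.

When machines are used in parallel or reserved for fixed start times, the guarantee holds against the clairvoyant optimum. When they are visited in sequence, it holds against every clairvoyant policy that completes a fixed fraction, by value, of the orders it takes. We prove that this restriction cannot be removed. Our policy knows the usage distributions and, outside the parallel case, may drop some orders.

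For parallel products and $c\ge\ln k$, we also give a deterministic policy of optimal order that needs no knowledge of the distributions. Finally, we show that the myopic policy is not of optimal order, even with unit capacities. The guarantees rest on a time-reversal inequality that holds for every usage distribution.

**Keywords:** assortment optimization • online algorithms • reusable resources • loss networks • competitive ratio

## 1. Introduction

Many services are produced on equipment that is occupied for a while and then used again. A call holds every link on its route, a cloud request passes through several tiers of servers, and a made-to-order item visits several machines. The seller must decide what to show each customer without knowing who will come next or how long the equipment will stay busy.

Gong et al. (2022) studied this problem when each product needs a single machine. They proved that a myopic policy earns half the revenue of a clairvoyant for any machine-dependent usage time distributions. They noted that products needing several machines, in parallel or in a prescribed order, fall outside their model, and they proposed this case for future work.

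In this paper, we determine the optimal competitive ratio for such products up to a constant factor. It depends on the number of operations per product, the price range and the smallest capacity. It does not depend on the size of the network, the horizon, or any feature of the usage distributions.

### 1.1. Mathematical Formulation

Time is divided into periods $s=1,2,\dots$. Machine $i\in[n]$ has $c_i$ units and a usage time distribution $F_i$ on $\{1,2,\dots,\infty\}$. Let $c=\min_i c_i$. There is a finite catalog of products $j$ with prices $r_j>0$, and a downward-closed family $\mathcal S$ of feasible assortments.

Customers $t=1,\dots,T$ arrive one at a time in periods $\tau_1\le\dots\le\tau_T$. The sequence is chosen by an oblivious adversary. When offered $S\in\mathcal S$, customer $t$ orders $j\in S$ with probability $\phi^t(j,S)$, and otherwise leaves. We set $\phi^t(j,S)=0$ for $j\notin S$.

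**Assumption 1.** *If $j\in S\subseteq S'\in\mathcal S$, then $\phi^t(j,S)\ge\phi^t(j,S')$.*

An order for $j$ by customer $t$ comes with a random *plan* $Z_{tj}$, which is a finite set of operations. An *operation* $(i,\sigma,D)$, with $\sigma\ge\tau_t$, holds one unit of machine $i$ in periods $\sigma,\dots,\sigma+D-1$. Plans are independent of one another and of the randomness in choices.

The seller learns $\phi^t$ and the distributions of the $Z_{tj}$ when $t$ arrives. Once an order is placed, its plan unfolds over time. Its *history* in period $s$ lists the machines and start periods of the operations with $\sigma\le s$, and the usage times of those with $\sigma+D\le s$.

**Assumption 2.** *If an operation starts on machine $i$ in period $s$, then conditional on the plan's history in period $s$, its usage time has distribution $F_i$. No plan holds two units of the same machine at once.*

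The first part is the assumption of Gong et al. (2022) that usage times do not depend on the customer. They showed that no constant ratio is possible without it. We distinguish three kinds of plans.

- A *parallel* plan starts on a fixed set of machines upon arrival. Its usage times may be independent, identical (as for a call on a route), or otherwise correlated.
- A *scheduled* plan has a deterministic set of pairs (machine, start period). This includes parallel plans and advance reservations.
- A *general* plan is any plan satisfying Assumption 2. For example, each operation may start when the previous one ends, along a fixed or random route.

In each period, the seller first handles the orders in progress and then the new customers, one at a time. For each order, the seller either starts all its operations due in that period or *drops* the order for good. Operations cannot wait, so an order must be dropped if a machine it needs has no free unit. Operations already started run to their end. An order earns $r_j$ if it is never dropped.

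For a policy $\Pi$, let $\mathrm{Rev}(\Pi)$ be its expected revenue and $\mathrm{Acc}(\Pi)$ the expected total price of the orders placed. It has *yield* at least $\eta$ if $\mathrm{Rev}(\Pi)\ge\eta\,\mathrm{Acc}(\Pi)$. A *clairvoyant* policy knows the customer sequence and all distributions, but no realizations in advance. Let OPT be the supremum of the revenues of clairvoyant policies, and $\mathrm{OPT}_\eta$ the supremum over those with yield at least $\eta$.

Let $w_i$ be the highest price of a product that may use machine $i$. The seller knows the $w_i$ and a number $\kappa\ge1$ such that
$$\mathbb E\Big[\sum_{(i,\sigma,D)\in Z_{tj}}w_i\Big]\le\kappa\,r_j\qquad\text{for all }t,j.\tag{1}$$
If plans have at most $k$ operations in expectation, and products sharing a machine have prices within a factor $\theta$, then $\kappa=k\theta$ works. The model of Gong et al. (2022) has $\kappa=1$.

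### 1.2. Our Contributions

Define
$$\Gamma(\kappa,c)=\min_{p\in\{1,\dots,c\}}p\,\kappa^{1/p}.$$
It equals $c\kappa^{1/c}$ when $c\le\ln\kappa$. When $c\ge\ln\kappa$, it lies between $1+\ln\kappa$ and $e(1+\ln\kappa)$. Also, $\Gamma(A\kappa,c)\le A\,\Gamma(\kappa,c)$ for $A\ge1$.

**Bid-price policy.** Our main result is a policy that, given the usage distributions, earns an $\Omega(1/\Gamma(\kappa,c))$ fraction of the fluid linear program for general plans (Theorem 1). Its yield can be any fixed constant below one. The linear program bounds $\mathrm{OPT}_1$ for general plans and OPT for scheduled plans.

For parallel plans, the policy need never drop an order (Corollary 1). For general plans, a variant that also abandons orders voluntarily earns an $\Omega(1/\Gamma(\kappa/\eta,c))$ fraction of $\mathrm{OPT}_\eta$ (Corollary 2).

**Unknown usage distributions.** For parallel plans, we analyze a deterministic policy that prices machines by their current occupancy alone (Theorem 2). It is $\Omega(1/(1+\ln\kappa))$-competitive when $c\ge\ln\kappa$.

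For example, suppose equally priced calls are routed on paths of at most $k$ links, each of capacity at least $\ln k$. The policy is then $\Omega(1/\log k)$-competitive for i.i.d. holding times from any unknown distribution. The same theorem shows that the myopic policy is $\Omega(1/(\kappa\log2\kappa))$-competitive for parallel plans.

We have not optimized constants. In the single-machine model, our constant is worse than $1/2$.

### 1.3. Impossibility Results

For every $k$, $c$ and usage distribution, there is a network of equally priced parallel products with at most $k$ machines each on which no randomized policy is better than $24/\Gamma(k,c)$-competitive (Theorem 3). Our main guarantee therefore has the optimal order at every capacity.

With unit capacities and equal prices, this order is $1/k$. The myopic policy is well known to attain it for non-reusable resources. With reusable resources, it can fall to $O(\log\log k/(k\log k))$ (Theorem 4).

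Finally, with three machines in sequence, no policy can guarantee more than an $O(1/\log(1/\eta))$ fraction of $\mathrm{OPT}_\eta$ (Theorem 5). Thus the yield restriction for general plans cannot be removed.

### 1.4. Challenges and New Techniques

The queue coupling of Gong et al. (2022) passes each usage time drawn by the online policy to at most one use by the clairvoyant. In a network, a single usage time can block $k$ of the clairvoyant's orders, and these need $k$ independent usage times. Theorem 4 shows that this obstacle is real. With sequences and reservations, there is a second obstacle: a later customer can reach a machine first and displace an earlier one.

We use no coupling. Our basic inequality (Lemma 2) bounds how much any feasible fluid solution can use a machine during the periods in which our policy congests it. The proof runs one unit of the machine backward in time, and it uses only that the tail of $F_i$ is nonincreasing.

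Our bid prices are the gradient of an upper bound on the revenue lost to congestion. They charge an operation both for the risk it faces and for the risk it imposes on orders already taken.

### 1.5. Related Work

With one machine per product and large capacities, Goyal et al. (2021) obtained the optimal ratio $1-1/e$. From them we borrow the idea of guiding offers by expected loads. Bei et al. (2026), Cheng (2026) and Chowdhury (2026) improve on $1/2$ for matching with small capacities, under various assumptions on usage times.

Ekbatani et al. (2025) and Chen et al. (2026) treat single-machine jobs whose lengths are announced on arrival, and their ratios depend on the range of lengths. Simchi-Levi et al. (2025) analyze greedy-like policies for reusable network resources with decaying rewards under adversarial arrivals. Under stochastic arrivals, Baek and Ma (2022) treat networks and Chen et al. (2017) treat advance reservations. We know of no earlier adversarial guarantee for networks that has optimal order at every capacity uniformly over usage distributions, or that covers sequences of random-length operations.

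Exponential prices for online routing are due to Awerbuch et al. (1993). There, call lengths are known on arrival, and the ratio involves the logarithm of the longest one. For non-reusable resources, logarithmic ratios for fractional packing appear in Buchbinder and Naor (2009) and Tröbst and Udwani (2024). Deterministic bounds of the form $c\,n^{1/c}$ for routing appear in Azar and Regev (2006).

At unit capacity, Tröbst and Udwani (2024) and Borst et al. (2024) showed that randomization cannot beat order $1/k$. Theorem 3 extends the hidden-color construction of Tröbst and Udwani to all capacities.

Several tools come from elsewhere. Sampling orders and dropping the excess follows rounding with alterations (Bansal et al. 2012). Our prices resemble the implied costs of loss networks (Kelly 1991). Lemmas 2 and 3 are one-sided discrete analogs of the capacitary inequalities of potential theory (Adams and Hedberg 1996).

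Lemma 4 combines the inequality of Lenglart (1977) with a good-$\lambda$ argument (Burkholder 1973). It also uses the observation that the $m$th oldest busy unit was taken while at least $m-1$ others were busy (see Chowdhury 2026, Lemma 6).

### 1.6. Outline

Section 2 analyzes the bid-price policy. Section 3 treats unknown usage distributions. Section 4 gives three families of bad examples, and Section 5 concludes.

## 2. Competitive Ratio of the Bid-Price Policy

### 2.1. Notation and LP Upper Bound

For a nonnegative sequence $a=(a(s))_{s\ge1}$, write $a(E)=\sum_{s\in E}a(s)$ and $|a|=\sum_s a(s)$. Products and powers of sequences are pointwise. Inner products $\langle\cdot,\cdot\rangle$ sum over periods, and also over machines when both arguments have a component for every machine.

Let $G_i(d)=\mathbb P(D>d)$ for $D\sim F_i$. Then $G_i$ is nonincreasing and $G_i(0)=1$. Define
$$(K_ia)(s)=\sum_{\sigma\le s}G_i(s-\sigma)a(\sigma),\qquad (K_i^*a)(s)=\sum_{\sigma\ge s}G_i(\sigma-s)a(\sigma),$$
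so that $\langle K_ia,a'\rangle=\langle a,K_i^*a'\rangle$.

Let $m_{tj,i}(s)$ be the probability that $Z_{tj}$ has an operation starting on $i$ in period $s$. By Assumption 2, $(K_im_{tj,i})(s)$ is the probability that the plan holds $i$ in period $s$. In particular, it is at most one.

Following Dickerson et al. (2018), let LP be the maximum of $\sum_{t,j}r_jx_{tj}$ over $x,z\ge0$ satisfying
$$x_{tj}\le\sum_{S\in\mathcal S}z_{tS}\,\phi^t(j,S),\qquad\sum_{S\in\mathcal S}z_{tS}=1,\qquad K_iy_i\le c_i,\quad\text{where }y_i=\sum_{t,j}x_{tj}m_{tj,i}.$$
By (1), an optimal solution satisfies
$$\sum_iw_i|y_i|\le\kappa\,\mathrm{LP}.\tag{2}$$

**Proposition 1.** *For general plans, $\mathrm{OPT}_1\le\mathrm{LP}$. For scheduled plans, $\mathrm{OPT}\le\mathrm{LP}$.*

**Proof.** Fix a clairvoyant policy $\Pi$. Let $y_i^\Pi(s)$ be the expected number of operations it starts on $i$ in period $s$. Whether it starts a given operation depends on that operation's plan only through the plan's current history. By Assumption 2, $K_iy_i^\Pi$ is therefore the expected number of busy units of $i$. Hence
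$$K_iy_i^\Pi\le c_i.\tag{3}$$

Let $z_{tS}$ be the probability that $\Pi$ offers $S$ to $t$. Let $x_{tj}$ be the probability that $t$ orders $j$ and the order is never dropped. The first two constraints hold, and the objective equals $\mathrm{Rev}(\Pi)$.

If $\Pi$ never drops an order, then $y_i=y_i^\Pi$, because placing an order is independent of its plan. If plans are scheduled, then $y_i$ counts the operations of completed orders, so $y_i\le y_i^\Pi$. In both cases, (3) gives the last constraint. □

### 2.2. The Policy

Fix $\delta\in(0,1)$. Let $\hat\Gamma=\Gamma(4e\kappa/\delta,c)$, let $p$ attain the minimum defining it, and set
$$\varepsilon=\Big(\frac{\delta}{4e\kappa}\Big)^{1/p},\qquad\beta=\min\Big\{1,\frac{c\,\varepsilon}{2ep}\Big\}.$$
Then $p/\varepsilon=\hat\Gamma$ and $1/\beta\le2e\hat\Gamma$.

The policy maintains $a_i(s)$, the expected number of operations booked so far to start on $i$ in period $s$. Initially $a=0$. Given $a$, define
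$$h_i=\varepsilon+\frac e{c_i}K_ia_i,\qquad\Phi=\sum_iw_i\langle a_i,h_i^p\rangle,\qquad\pi_i=\frac{2w_i}\delta\Big(h_i^p+\frac{ep}{c_i}K_i^*\big(a_ih_i^{p-1}\big)\Big).$$
Let $\pi^t$ be the prices when customer $t$ arrives. The policy then takes four steps.

1. Compute the adjusted prices $v_{tj}=r_j-\langle\pi^t,m_{tj}\rangle$.
2. Among feasible assortments of products with $v_{tj}\ge0$, find $S_t$ maximizing $\sum_{j\in S}v_{tj}\phi^t(j,S)$. Call the maximum $V_t$.
3. Offer $S_t$ with probability $\beta$, and otherwise offer nothing.
4. Whatever the outcome, add $\Delta^t=\beta\sum_j\phi^t(j,S_t)\,m_{tj}$ to $a$.

The policy drops an order only when forced to. We write ALG for its expected revenue and $\mathrm{Acc}=\beta\sum_{t,j}r_j\phi^t(j,S_t)$ for the expected price of its orders.

The sets $S_t$ do not depend on any realization, so different customers' orders are independent. Since $a$ only grows, the prices only rise. Also, deleting the products with $v_{tj}<0$ from an assortment and applying Assumption 1 gives
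$$\sum_{j\in S}\max\{v_{tj},0\}\,\phi^t(j,S)\le V_t\qquad\text{for all }S\in\mathcal S.\tag{4}$$

**Lemma 1.** *The final value of $\Phi$ satisfies $\mathrm{Acc}-\mathrm{ALG}\le\Phi\le\delta\,\mathrm{Acc}$.*

**Proof.** We begin with the second inequality. Consider the update at customer $t$, and mark updated quantities with primes. Since $K_i\Delta_i^t\le\beta$ and $h_i\ge\varepsilon$,
$$h_i'=h_i+\frac e{c_i}K_i\Delta_i^t\le\Big(1+\frac1{2p}\Big)h_i.$$
Thus $(h_i')^q\le2h_i^q$ for $0\le q\le p$. By the mean value theorem,
$$\begin{aligned}\Phi'-\Phi&=\sum_iw_i\Big(\langle\Delta_i^t,(h_i')^p\rangle+\langle a_i,(h_i')^p-h_i^p\rangle\Big)\\&\le2\sum_iw_i\Big(\langle\Delta_i^t,h_i^p\rangle+\frac{ep}{c_i}\langle a_ih_i^{p-1},K_i\Delta_i^t\rangle\Big)=\delta\langle\pi^t,\Delta^t\rangle.\end{aligned}$$
Because $v_{tj}\ge0$ on $S_t$, we have $\langle\pi^t,\Delta^t\rangle\le\beta\sum_jr_j\phi^t(j,S_t)$. Summing over $t$ gives $\Phi\le\delta\,\mathrm{Acc}$.

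For the first inequality, let $a$ and $h$ take their final values. Fix $t$, $i$ and $s$. Let $N$ count the customers other than $t$ whose orders would hold $i$ in period $s$ if no order were dropped. Then $N$ is a sum of independent indicators, is independent of customer $t$'s order and plan, and has mean at most $u=(K_ia_i)(s)$. Therefore
$$\mathbb P(N\ge c_i)\le\frac{\mathbb E\binom Np}{\binom{c_i}p}\le\frac{u^p}{c_i(c_i-1)\cdots(c_i-p+1)}\le\Big(\frac{eu}{c_i}\Big)^p\le h_i(s)^p.$$
The third inequality holds because the product in the denominator is at least $(c_i!)^{p/c_i}\ge(c_i/e)^p$.

Customer $t$'s order is dropped only if its plan starts an operation at some pair $(i,s)$ for which $N\ge c_i$. The revenue lost is then at most $w_i$. The expected total loss is thus at most $\sum_{t,i}w_i\langle\Delta_i^t,h_i^p\rangle=\Phi$. □

**Theorem 1.** *Under Assumptions 1 and 2, for general plans and every customer sequence, the bid-price policy has yield at least $1-\delta$ and*
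$$\mathrm{ALG}\ge\frac{1-\delta}{52\,\Gamma(4e\kappa/\delta,c)}\,\mathrm{LP}.$$
*The same bound holds against $\mathrm{OPT}_1$, and against $\mathrm{OPT}$ if plans are scheduled.*

**Proof.** Let $(x,z)$ be optimal for LP, and let $\pi$ be the final prices. Split each $r_j$ into $v_{tj}+\langle\pi^t,m_{tj}\rangle$. By (4) and $\pi^t\le\pi$,
$$\mathrm{LP}\le\sum_tV_t+\langle\pi,y\rangle.\tag{5}$$
Since $v_{tj}\le r_j$, the first term is at most $\mathrm{Acc}/\beta\le2e\hat\Gamma\,\mathrm{Acc}$.

The main difficulty is the second term, which we bound in Lemma 3 below. That lemma, (2) and Lemma 1 give
$$\langle\pi,y\rangle\le\frac{2e\varepsilon^p}\delta\sum_iw_i|y_i|+\frac{2(e+e^2)p}{\delta\varepsilon}\,\Phi\le\frac12\mathrm{LP}+2(e+e^2)\hat\Gamma\,\mathrm{Acc}.$$
Hence $\mathrm{LP}\le(8e+4e^2)\hat\Gamma\,\mathrm{Acc}\le52\,\hat\Gamma\,\mathrm{Acc}$. Lemma 1 also gives $\mathrm{ALG}\ge(1-\delta)\mathrm{Acc}$. The last claim follows from Proposition 1. □

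### 2.3. Time-Reversal Technique

In the next lemma, we fix a machine $i$ and write $K$ and $G$ for $K_i$ and $G_i$.

**Lemma 2.** *Let $a$ and $y$ be nonnegative sequences with $Ky\le c_i$. For $\lambda>\lambda'\ge0$,*
$$\text{(i)}\quad y(\{Ka\ge\lambda\})\le\frac{c_i|a|}\lambda,\qquad\qquad\text{(ii)}\quad y(\{Ka>\lambda\})\le\frac{c_i\,a(\{Ka>\lambda'\})}{\lambda-\lambda'}.$$

**Proof.** (i) It suffices to bound $y(E)$ for each finite $E\subseteq\{Ka\ge\lambda\}$. Set $\xi=0$ outside $E$. Moving backward in time, define
$$\xi(s)=1-\sum_{\sigma>s}G(\sigma-s)\xi(\sigma)\qquad\text{for }s\in E.$$
This is the probability of a start at $s$ for one unit that runs backward in time and is taken in every period of $E$ in which it is free.

We claim that $\xi(s)\ge0$ and $(K^*\xi)(s)\le1$ for all $s$. Both hold for $s>\max E$. If they hold in all periods after $s$, then since $G$ is nonincreasing,
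$$\sum_{\sigma>s}G(\sigma-s)\xi(\sigma)\le(K^*\xi)(s+1)\le1.$$
So they hold at $s$, which proves the claim. Moreover, $K^*\xi=1$ on $E$. Consequently,
$$y(E)\le\langle y,K^*\xi\rangle=\langle Ky,\xi\rangle\le c_i|\xi|\qquad\text{and}\qquad\lambda|\xi|\le\langle Ka,\xi\rangle=\langle a,K^*\xi\rangle\le|a|.$$
Together these give (i).

(ii) Write $a=a'+a''$, where $a'$ is the restriction of $a$ to $\{Ka\le\lambda'\}$. Given $s$, let $s_0\le s$ be the last period with $a'(s_0)>0$. Then
$$(Ka')(s)\le(Ka')(s_0)\le(Ka)(s_0)\le\lambda'.$$
If there is no such period, then $(Ka')(s)=0$. Hence $Ka''\ge\lambda-\lambda'$ on $\{Ka>\lambda\}$. Now apply (i) to $a''$. □

**Lemma 3.** *Let $y\ge0$ satisfy $K_iy_i\le c_i$ for all $i$. In every state $a$,*
$$\langle\pi,y\rangle\le\frac{2e\varepsilon^p}\delta\sum_iw_i|y_i|+\frac{2(e+e^2)p}{\delta\varepsilon}\,\Phi.$$

**Proof.** We bound the two terms of $\pi_i$ separately. For the second term, $K_iy_i\le c_i$ and $h_i\ge\varepsilon$ give
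$$\frac{ep}{c_i}\big\langle K_i^*(a_ih_i^{p-1}),y_i\big\rangle=\frac{ep}{c_i}\big\langle a_ih_i^{p-1},K_iy_i\big\rangle\le\frac{ep}\varepsilon\langle a_i,h_i^p\rangle.$$

For the first term, let $\rho=p/(p+1)$ and $\lambda_0=\varepsilon/\rho$. Note that $\rho^{-p}\le e$ and $(1-\rho)\lambda_0=\varepsilon/p$. For $\lambda\ge\lambda_0$, apply Lemma 2(ii) with the thresholds $c_i(\lambda-\varepsilon)/e$ and $c_i(\rho\lambda-\varepsilon)/e\ge0$. This gives
$$y_i(\{h_i>\lambda\})\le\frac{e\,a_i(\{h_i>\rho\lambda\})}{(1-\rho)\lambda}\le\frac{ep}\varepsilon\,a_i(\{h_i>\rho\lambda\}).$$
Integrating over $\lambda$,
$$\begin{aligned}\langle y_i,h_i^p\rangle&=\int_0^\infty p\lambda^{p-1}y_i(\{h_i>\lambda\})\,d\lambda\\&\le\lambda_0^p|y_i|+\frac{ep}\varepsilon\rho^{-p}\langle a_i,h_i^p\rangle\le e\varepsilon^p|y_i|+\frac{e^2p}\varepsilon\langle a_i,h_i^p\rangle.\end{aligned}$$
Add the two bounds, multiply by $2w_i/\delta$, and sum over $i$. □

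### 2.4. Generalizations and Extensions

Gong et al. (2022) allow only available products to be offered. For parallel plans, we can meet this requirement using the sub-assortment sampling of Feng et al. (2020) and Goyal et al. (2021).

**Corollary 1.** *For parallel plans, there is an online policy that offers only products whose machines all have a free unit, never drops an order, and earns at least $\mathrm{OPT}/(104\,\Gamma(8e\kappa,c))$.*

**Proof.** Take $\delta=1/2$, and let $A$ be the set of available products in $S_t$. The bid-price policy serves $j\in A$ with probability $q_j=\beta\phi^t(j,S_t)\le\phi^t(j,A)$. It drops any other order before a unit is used. It therefore suffices to offer a random subset of $A$ under which each $j\in A$ is ordered with probability exactly $q_j$.

Delete from $A$ all products with $q_j=0$. By Assumption 1, this preserves $q_j\le\phi^t(j,A)$. If $A$ is now empty, offer nothing. Otherwise, offer $A$ with probability $\lambda=\min_{j\in A}q_j/\phi^t(j,A)$.

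With the remaining probability, repeat the procedure with targets $(q_j-\lambda\phi^t(j,A))/(1-\lambda)$. These lie in $[0,\phi^t(j,A)]$, and one of them is zero. The claim follows by induction on $|A|$. □

To compete with clairvoyants that drop many orders, we let the policy abandon an order whose remaining operations have become too expensive.

**Corollary 2.** *For general plans and each $\eta\in(0,1]$, there is an online policy that earns at least $\mathrm{OPT}_\eta/(104\,\Gamma(8e\kappa/\eta,c))$.*

**Proof.** Set the parameters with $\delta=1/2$ and with $\kappa/\eta$ in place of $\kappa$. In Step 1, let
$$v_{tj}=\max_\nu\ \mathbb E\Big[r_j\mathbb 1\{\nu=\infty\}-\sum_{(i,\sigma,D)\in Z_{tj}:\ \sigma<\nu}\pi_i^t(\sigma)\Big],$$
where $\nu$ ranges over stopping times of the plan's history. An optimal rule exists whenever the stopping payoffs $Y_s$ satisfy $\mathbb E\sup_sY_s<\infty$ and $\limsup_sY_s\le Y_\infty$ (Ferguson 2008, Chapter 3). Both conditions hold here.

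The policy drops the order at the optimal $\nu$, unless forced to drop it earlier. In Step 4, $m_{tj}$ now counts only operations with $\sigma<\nu$. The event $\{\sigma<\nu\}$ is determined by the history in period $\sigma$, so $K_im_{tj,i}$ is still the probability that the stopped plan holds $i$. The proof of Lemma 1 then applies with Acc replaced by
$$B=\beta\sum_{t,j}\phi^t(j,S_t)\,r_j\,\mathbb P(\nu_{tj}=\infty).$$
It gives $\Phi\le B/2$ and $\mathrm{ALG}\ge B/2$. Also, $\sum_tV_t\le B/\beta$.

Now let $\Pi$ be a clairvoyant policy with yield at least $\eta$. Condition on all randomness except $Z_{tj}$. This determines whether $t$ orders $j$ under $\Pi$, and it makes the period in which $\Pi$ drops that order a stopping time of the plan's history. The order's expected revenue, less the prices $\pi^t$ of its started operations, is therefore at most $v_{tj}$. By (4),
$$\mathrm{Rev}(\Pi)\le\sum_tV_t+\langle\pi,y^\Pi\rangle.$$

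By (3), Lemma 3 applies to $y^\Pi$. By (1), $\sum_iw_i|y_i^\Pi|\le\kappa\,\mathrm{Acc}(\Pi)\le(\kappa/\eta)\mathrm{Rev}(\Pi)$. The calculation following (5) now gives $\mathrm{Rev}(\Pi)\le52\,\Gamma(8e\kappa/\eta,c)\,B$. □

## 3. Unknown Usage Distributions

In this section all plans are parallel. Fix $p\in\{1,\dots,c\}$, and let
$$\mu=\max\{2,(4\kappa)^{1/p}\},\qquad b_i=\lfloor c_i/p\rfloor\ge\frac{c_i}{2p}.$$
Let $N_i(t)$ be the number of busy units of $i$ when customer $t$ arrives. The *level* of $i$ is $\ell_i(t)=\lfloor N_i(t)/b_i\rfloor$, and its price is $\psi_i(t)=w_i\mu^{\ell_i(t)-p}$.

Product $j$ is *open* if the prices of its machines sum to less than $r_j$. The *occupancy policy* offers a feasible assortment of open products that maximizes $\sum_{j\in S}r_j\phi^t(j,S)$. In this section, ALG denotes its expected revenue.

A machine at level $p$ has price $w_i$ and closes every product that uses it. Thus $N_i(t)\le pb_i\le c_i$, and no order is dropped. For $p=1$, (1) shows that a product is open exactly when it is available, so the policy is the myopic policy.

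**Theorem 2.** *Under Assumptions 1 and 2, for parallel plans, the occupancy policy earns*
$$\mathrm{ALG}\ge\frac{\mathrm{LP}}{33\,p\,\mu\ln(4\mu)}.$$
*If $c\ge\ln\kappa$, the choice $p=\max\{1,\lceil\ln\kappa\rceil\}$ is $\Omega(1/(1+\ln\kappa))$-competitive against $\mathrm{OPT}$. For any capacities, the myopic policy is $1/(132\,\kappa\ln(16\kappa))$-competitive.*

**Proof.** Let $(x,z)$ be optimal for LP, and let $y_{it}$ be the sum of $x_{tj}$ over the products that use $i$. By Assumption 1, the sum of $r_jx_{tj}$ over open products is at most the expected revenue of the assortment offered to $t$. For a closed product, $r_j$ is at most the total price of its machines. Hence
$$\mathrm{LP}\le\mathrm{ALG}+\sum_{i,t}y_{it}\,\mathbb E[\psi_i(t)].\tag{6}$$

Fix $i$. Define
$$Q_\ell=\sum_ty_{it}\,\mathbb P(\ell_i(t)\ge\ell),\qquad\Psi_i=\sum_{\ell=0}^p\mu^{\ell-p}Q_\ell.$$
Then $Q_0=|y_i|$, and machine $i$ contributes at most $w_i\Psi_i$ to (6).

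Let $A_\ell$ be the expected number of orders that use $i$ and find it at level at least $\ell-1$. Lemma 4 below shows that
$$Q_\ell\le\frac{Q_{\ell-1}}{2\mu}+4p\ln(4\mu)\,A_\ell\qquad\text{for }1\le\ell\le p.\tag{7}$$
Multiplying by $\mu^{\ell-p}$ and summing gives
$$\Psi_i\le\mu^{-p}|y_i|+\frac12\Psi_i+4p\ln(4\mu)\sum_{\ell=1}^p\mu^{\ell-p}A_\ell.$$

Since $\mu\ge2$, an order that finds $i$ at level $\ell'$ contributes at most $2\mu\cdot\mu^{\ell'-p}$ to the last sum. After multiplication by $w_i$, this is $2\mu$ times the price of $i$ at that moment. The prices of an order's machines sum to less than its revenue. Using (2) and $\mu^p\ge4\kappa$, we obtain
$$\sum_iw_i\Psi_i\le\frac12\mathrm{LP}+16\,p\mu\ln(4\mu)\,\mathrm{ALG}.$$
With (6), this gives $\mathrm{LP}\le(2+32p\mu\ln(4\mu))\,\mathrm{ALG}\le33\,p\mu\ln(4\mu)\,\mathrm{ALG}$. In the two special cases, $\mu\le4e$ and $\mu=4\kappa$, respectively, and $\mathrm{OPT}\le\mathrm{LP}$ by Proposition 1. □

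**Lemma 4.** *Inequality (7) holds.*

**Proof.** Write $b=b_i$ and fix customer $t$. For $u<t$, let $I_u$ indicate that customer $u$ places an order using $i$. Let $X_u$ indicate that this order still holds $i$ in period $\tau_t$. Then $N_i(t)=\sum_{u<t}X_u$.

Let $\mathcal F_u$ be generated by the choices of customers $1,\dots,u$ and the full usage times of the orders before $u$. Then
$$\mathbb E[X_u\mid\mathcal F_u]=g_u:=I_u\,G_i(\tau_t-\tau_u).$$
Let $C_u$ indicate that $\sum_{u'<u}X_{u'}\ge(\ell-1)b$. It is $\mathcal F_u$-measurable. Put $X=\sum_{u<t}C_uX_u$ and $\Lambda=\sum_{u<t}C_ug_u$. Then $\ell_i(t)\ge\ell$ if and only if $X\ge b$.

Let $\tilde X$ keep only those terms $u$ of $X$ for which $\sum_{u'\le u}C_{u'}g_{u'}\le b$. This condition is $\mathcal F_u$-measurable, so $\mathbb E\tilde X\le\mathbb E\min\{\Lambda,b\}$. Also, $\tilde X=X$ when $\Lambda\le b$. By Markov's inequality,
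$$\mathbb P(\ell_i(t)\ge\ell)\le\mathbb P(\Lambda>b)+\mathbb E\tilde X/b\le2\,\mathbb E\min\{\Lambda/b,1\}.\tag{8}$$

Let $\alpha(s)$ be the realized number of orders in period $s$ that use $i$ and find it at level at least $\ell-1$. This sequence does not depend on $t$, and $\mathbb E|\alpha|=A_\ell$.

If $C_u=1$, then at least $(\ell-1)b$ units are busy from the arrival of $u$ until the arrival of $t$. So both $\ell_i(u)$ and $\ell_i(t)$ are at least $\ell-1$. It follows that $\Lambda\le(K_i\alpha)(\tau_t)$, and that $\Lambda=0$ unless $\ell_i(t)\ge\ell-1$. Therefore
$$\min\{\Lambda/b,1\}\le\frac{\mathbb 1\{\ell_i(t)\ge\ell-1\}}{4\mu}+\int_{1/(4\mu)}^1\mathbb 1\{(K_i\alpha)(\tau_t)\ge b\lambda\}\,d\lambda.$$

Multiply by $y_{it}$ and sum over $t$, noting that $y_i(s)=\sum_{t:\tau_t=s}y_{it}$. On every sample path, Lemma 2(i) bounds the contribution of the integrals by
$$\int_{1/(4\mu)}^1\frac{c_i|\alpha|}{b\lambda}\,d\lambda\le2p\ln(4\mu)\,|\alpha|.$$
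Taking expectations and using (8) proves (7). □

## 4. Families of Bad Examples

In this section all prices equal one and all assortments are feasible. Each customer has a list of products and orders the first one that is offered, so Assumption 1 holds.

### 4.1. Arbitrary Online Policies

**Theorem 3.** *Fix integers $k,c\ge1$ and a usage distribution $F$. There is a network whose machines all have capacity $c$ and distribution $F$, with parallel products of at most $k$ machines each, on which no randomized online policy is better than $24/\Gamma(k,c)$-competitive, even against $\mathrm{OPT}_1$.*

**Proof.** Fix $N\ge1$, to be chosen below. There is one machine $(U,g,v)$ for each $v\in[N]$, each $U\subseteq[v-1]$ with $|U|\le c$, and each $g\in\{0,1\}^U$. There is one product for each binary string $z$ of length $u\in[N]$. It uses $(U,g,v)$ if and only if $u\in U\cup\{v\}$ and $g_s=z_s$ for all $s\in U$ with $s\le u$.

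Draw independent fair bits $\omega_1,\dots,\omega_N$. All customers arrive in period 1, in $N$ rounds. Round $u$ has $c$ customers who want only $(\omega_1,\dots,\omega_{u-1},0)$, followed by $c$ who want only $(\omega_1,\dots,\omega_{u-1},1)$. Call the product ending in $\omega_u$ *bad*, and the other *good*.

Suppose the good products of rounds $u<u'$ share a machine $(U,g,v)$. Then $u<u'\le v$, so $u\in U$. The first product forces $g_u=1-\omega_u$ and the second forces $g_u=\omega_u$, a contradiction. Thus all good orders can be served, and $\mathrm{OPT}_1\ge cN$.

Now suppose an online policy has served at least $c$ bad orders before round $v$. Let $U$ be the set of rounds of some $c$ of them. These orders fill the machine $(U,\omega|_U,v)$, which both products of round $v$ need. Hence the policy serves fewer than $2c$ bad orders in total.

The bit $\omega_u$ is independent of the policy's actions through round $u$. So the expected number of orders served is twice the expected number of bad orders served, and is less than $4c$. The competitive ratio is thus at most $4/N$.

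It remains to choose $N$. A machine used by a given product of length $u$ is determined by $g$ and the set $(U\cup\{v\})\setminus\{u\}$, which has $|U|$ elements. With $M=N-1$, each product therefore uses at most
$$W=\sum_{l\le c}\binom Ml2^l$$
machines. We always have $W\le3^M$. If $2M\ge c$, then taking $x=c/(2M)$ gives $W\le x^{-c}(1+2x)^M\le(2eM/c)^c$.

- If $c\ge\ln k$, take $M=\lfloor\log_3k\rfloor$. Then $W\le k$ and $\Gamma(k,c)\le e(1+\ln k)\le6N$.
- If $c<\ln k$, take $M=\lfloor ck^{1/c}/(2e)\rfloor$, so again $\Gamma(k,c)\le6N$. When $2M\ge c$, we have $W\le(2eM/c)^c\le k$. Otherwise, $W\le3^{c/2}\le e^c\le k$.

In both cases, $4/N\le24/\Gamma(k,c)$. □

### 4.2. The Myopic Policy

**Theorem 4.** *There are instances with unit capacities and parallel products of at most $k$ machines on which the myopic policy earns $O\big(\frac{\log\log k}{k\log k}\big)\cdot\mathrm{OPT}$. In these instances, all machines have the same usage distribution, and the machines of an order are released together.*

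**Proof.** Let $H\ge4$, $L=\lceil\ln H\rceil$ and $B=L2^H$. Arrange $B^2$ machines in $B$ rows of length $B$. Put $n_l=B2^l/16$, $d_0=1$ and $d_l=(2+n_l)d_{l-1}$. An order's usage time is $d_J$, where $J\in\{0,\dots,H\}$ satisfies $\mathbb P(J\ge l)=2^{-l}$ for $0\le l\le H$.

We define the arrivals recursively. An *$l$-block* lasts $d_l$ periods and acts on a set $R$ of $L2^l$ rows. A $0$-block has one *row customer* for each of its rows, who wants that entire row.

For $l\ge1$, an $l$-block begins with two consecutive $(l-1)$-blocks on the two halves of $R$. Then come $n_l$ slots of $d_{l-1}$ periods each. In the last period of each slot, two customers arrive in the following order.

- A *blocker* wants the product made of the first row of $R$ and the first machine of every other row of $R$.
- A *tester* accepts any product made of exactly one machine from each row of $R$.

The instance is a single $H$-block. Every product has at most $2B$ machines. An order placed within an $l$-block with $J\ge l$ lasts to the end of that block. An order placed before one of the block's $n_l$ slots is still present at the end of that slot only if $J\ge l$.

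*The myopic policy serves no tester.* We argue by induction over time. If the preceding blocker is served, a whole row of $R$ is busy. If it is not, some machine in $R$ is held by an earlier row customer or blocker of this block or of one of its sub-blocks. That order also holds a whole row of $R$. In either case, the tester cannot be served.

*The myopic policy earns at most $2B$.* It serves all $B$ row customers. Consider the $n_l$ blockers in the slots of an $l$-block. None is served if one of the block's $L2^l$ row orders has $J\ge l$. This event fails with probability $(1-2^{-l})^{L2^l}\le e^{-L}$.

If it fails, each blocker served has $J\ge l$ with probability $2^{-l}$, independently of the past, and then excludes the rest. So at most $e^{-L}2^l$ of these blockers are served in expectation. There are $2^{H-l}$ such blocks for each $l$. The expected number of blockers served is therefore at most $He^{-L}2^H\le B$.

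*The clairvoyant earns at least $HB^2/(32L)$.* Let it serve only testers, whenever it can, and attach an independent $J$ to every tester. Consider a tester in a slot of an $l$-block, and a row of $R$. At most $n_1+\dots+n_l\le B2^l/8$ earlier testers involve this row, and each takes at most one of its machines. The row is full only if $B$ of them have $J\ge l$. This has probability at most
$$\binom{B2^l/8}{B}2^{-lB}\le(e/8)^B.$$
Thus each tester is served with probability at least $1-B(e/8)^B\ge1/2$. There are $\sum_{l=1}^H2^{H-l}n_l=HB^2/(16L)$ testers.

The ratio is at most $64L/(HB)$. Choosing the largest $H$ with $2B\le k$ gives $B=\Theta(k)$, $H=\Theta(\log k)$ and $L=\Theta(\log\log k)$. □

### 4.3. Machines in Sequence

**Theorem 5.** *Fix integers $N,c\ge1$ and let $\eta=2^{-N}$. There is a network with smallest capacity $c$, in which every product visits three machines in sequence, on which no randomized online policy is better than $6/N$-competitive against $\mathrm{OPT}_\eta$.*

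**Proof.** Let $M=Nc2^N$, and let $q_l=2^{l-N}$ for $l\in[N]$. Product $l$ visits machines $A$, $B_l$ and $C$ in turn. Machines $A$ and $B_l$ have capacity $M$, and $C$ has capacity $c$. Usage times on $A$ and $C$ equal one. On $B_l$, the usage time is one with probability $1-q_l$. Otherwise the order is *slow*, and its usage time is uniform on $\{2,\dots,M^2+1\}$.

In sequence $l$, all customers arrive in period 1. First come $M$ who want product 1, then $M$ who want product 2, and so on up to product $l$.

The clairvoyant can take only the last $M$ orders. A slow order meets another order at $C$ with probability at most $1/M\le1/2$. The revenue is therefore at least $Mq_l/2$, and the yield is at least $q_l/2\ge\eta$.

For an online policy, let $Mx_u$ be the expected number of orders for product $u$ that it starts on $A$. This number is the same on all sequences $l\ge u$, and $\sum_ux_u\le1$. All orders that are not slow need $C$ in period 3, so at most $c$ of them are completed. If the policy is $\alpha$-competitive, then for every $l$,
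$$\frac{\alpha Mq_l}2\le c+M\sum_{u\le l}x_uq_u,\qquad\text{and hence}\qquad\frac\alpha2\le\frac1N+\sum_{u\le l}2^{u-l}x_u.$$
Summing over $l$ gives $N\alpha/2\le1+2$. □

For $\kappa\ge3$ and $c\ge\ln(\kappa/\eta)$, Corollary 2 and Theorems 3 and 5 together show that the optimal ratio against $\mathrm{OPT}_\eta$ for general plans is $\Theta(1/\log(\kappa/\eta))$.

## 5. Conclusions

We have studied products that need several reusable machines, with machine-dependent usage times and no waiting. In terms of $\kappa$ and $c$, the optimal competitive ratio has the same order as for non-reusable resources. For parallel and scheduled plans, this holds against the clairvoyant optimum. For general plans, it holds against clairvoyants of constant yield, and that restriction is unavoidable.

Three questions remain open. First, can a policy that does not know the usage distributions attain the optimal order for parallel plans when $c$ is much smaller than $\ln\kappa$? Second, what is the exact order of the myopic policy's ratio? Our two bounds differ by a factor of $\log\log k$. Third, is there a similar guarantee when orders may queue between machines?
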